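\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Net}{\mathcal{Z}_0}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Einstein from Noise Survives Refinement:\\ A Sharp Threshold for Model Bias}
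\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When images of pure noise are aligned to a template and averaged, the average resembles the template. This effect is called ``Einstein from noise'' (EfN). In practice, the average then serves as the next template, and the procedure is repeated until nothing changes. One hopes that this refinement removes the bias, at least when the data contain a real signal.

We determine the final output of the refinement when the number of observations $M$ is any fixed multiple of the dimension $d$, and the number of possible alignments $K$ diverges. The template is assumed to have a decaying autocorrelation, and the signal, which may be zero, to be broadband. At unit noise level, there is a sharp threshold at $\sqrt{2\log K}$ for the largest cross-correlation between the signal and the normalized template. Below it, every iterate, including the last, lies within $O(\sqrt{d/M})$ of a copy of the template with amplitude about $\sqrt{2\log K}$. This holds even for signals that the same algorithm recovers from a better start. Above it, provided the best alignment is well separated, the algorithm recovers the signal as accurately as if the alignments were known. The results cover cyclic shifts and free actions of all finite groups. The proof shows that the alignments cannot travel far without increasing the objective by more than is available. We also show that some condition on the template is necessary: on pure noise, templates with power spectrum $|k|^{-\gamma}$ survive for $\gamma<1$ and do not survive for $\gamma>1$.
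\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Many estimation procedures start from a guess, and their output can be trusted only if the data are able to overrule that guess. The \emph{Einstein from Noise} (EfN) experiment shows how this can fail. Images of pure noise are aligned to a portrait of Einstein by cross-correlation, and their average displays the portrait~\cite{sigworth,shatsky,henderson}. Balanov, Huleihel, and Bendory~\cite{efn} explained the effect for one round of alignment and averaging. As the number of observations $M$ diverges, the average acquires the Fourier phases of the template. If the dimension $d$ then diverges as well, the average becomes a multiple of the template.

A practitioner does not stop after one round. The observations are aligned again, now to the average, and this is repeated until the alignments no longer change. The procedure is known as \emph{hard assignment}, or simply as refinement. The template enters only the first round, so there is reason to hope that it is eventually forgotten. How the final output depends on the template is posed as an open problem in~\cite{efn}, together with the problems of treating $M$ proportional to $d$ and of going beyond cyclic shifts.

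One cannot answer this question by applying the one-round theory repeatedly. That theory says that a round reproduces whichever template it is given, so it supplies no force that would return a perturbed template to Einstein. Each round contributes an error of order $\sqrt{d/M}$, all rounds use the same data, and the number of rounds is not known in advance. The errors could therefore accumulate until nothing of the template is left. We prove that they do not.

\paragraph{Main results.}
We allow the data to contain a true signal $\theta$, which may be zero, and we align over a group of order $K$. The noise has unit variance and the template $x$ has unit norm. The sample size satisfies $d/\log K\ll M=O(d)$, which includes every fixed ratio $M/d$.

Theorem~\ref{thm:main} is the main result. If no transformed copy of $\theta$ has inner product with $x$ above $(1-\eps)\sqrt{2\log K}$, then with high probability the iterates satisfy
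\[
 \sup_{t\ge1}\|x^{(t)}-bx\|\le C\sqrt{d/M},\qquad b\sim\sqrt{2\log K}.
\]
Run to termination, the algorithm thus estimates the fictitious signal $bx$ at the rate at which one estimates a real signal from correctly aligned data. Theorem~\ref{thm:recovery} shows that the threshold is sharp: above it, and under two separation conditions, the algorithm returns the true signal. The outcome is therefore decided in the first round, and further rounds do not enlarge the set of successful templates to leading order. Finally, Proposition~\ref{prop:smooth} shows that very smooth templates behave differently. It leads to a transition for power-law spectra in Corollary~\ref{cor:power}.

\paragraph{Organization.}
Section~\ref{sec:formulation} sets up the model. Section~\ref{sec:cryo} describes its origin in cryo-electron microscopy (cryo-EM) and reviews earlier work. Section~\ref{sec:main} states the two theorems, Section~\ref{sec:smooth} treats smooth templates, and Section~\ref{sec:outlook} discusses consequences and open problems. The proofs are in the appendices.

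\section{Problem Formulation and Notation}\label{sec:formulation}

\paragraph{Notations.}
We write $[M]=\{1,\dots,M\}$ and $u_\pm=\max(\pm u,0)$. The Euclidean norm is $\|\cdot\|$, and $\varphi$ is the standard normal density. We consider a sequence of problems in which the order $K$ of the group tends to infinity. All limits refer to this sequence, and ``w.h.p.'' means with probability tending to one.

\paragraph{Problem formulation.}
A group $G$ of order $K$ acts on $\R^d$ by orthogonal matrices $\T_g$, with
\begin{equation}\label{eq:free}
 \tr\T_g=0\qquad\text{for all }g\ne\id .
\end{equation}
This holds whenever $G$ permutes the pixels and only the identity fixes a pixel. Examples are the cyclic shifts of a signal or an image, for which $K=d$, the rotations of a polar grid, and the regular representation of any finite group. The projection $K^{-1}\sum_g\T_g$ has trace $d/K$, so $K\le d$.

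The observations are
\begin{equation}\label{eq:model}
 y_i=\T_{g_i}\theta+n_i,\qquad i\in[M],
\end{equation}
where the $n_i\sim\mathcal N(0,I_d)$ are independent, and the signal $\theta$ and the elements $g_i\in G$ are deterministic and unknown. The EfN experiment is the case $\theta=0$. Other noise levels are covered by rescaling.

Starting from a deterministic template $x^{(0)}=x$ with $\|x\|=1$, the hard-assignment algorithm computes, for $t=0,1,\dots$,
\begin{equation}\label{eq:alg}
 R_i^{(t)}=\argmax_{g\in G}\,\ip{\T_gy_i}{x^{(t)}},\qquad
 x^{(t+1)}=\frac1M\sum_{i=1}^M\T_{R_i^{(t)}}y_i .
\end{equation}
Ties are broken by a fixed ordering of $G$. For $\theta=0$, the first iterate $x^{(1)}$ is the EfN estimator of~\cite{efn}.

For $t\ge1$, comparing $R^{(t)}$ with $R^{(t-1)}$ gives $\ip{x^{(t+1)}}{x^{(t)}}\ge\|x^{(t)}\|^2$. Equivalently,
\begin{equation}\label{eq:mono}
 \|x^{(t+1)}-x^{(t)}\|^2\le\|x^{(t+1)}\|^2-\|x^{(t)}\|^2 .
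\end{equation}
The algorithm thus increases the objective $\|x^{(t)}\|^2$ whenever it moves. There are finitely many assignments, so the iterates are eventually constant. We denote the final output by $x^{(\infty)}$.

\paragraph{Two scales.}
Define $b>0$ and $\nu$ by
\begin{equation}\label{eq:scales}
 K\varphi(b)=b,\qquad \nu=\sqrt{d/M}.
\end{equation}
The number $b$ is the typical maximum of $K$ independent standard normal variables. It satisfies $b^2\sim2\log K$, and $b^2\le2\log K$ for large $K$. The number $\nu$ is the typical norm of an average of $M$ noise vectors.

\paragraph{Assumptions.}
Fix constants $\Lambda\ge1$ and $\eps\in(0,1)$. Let $\varrho(g)=\ip{\T_gx}{x}$ be the autocorrelation of the template.

\begin{assum}\label{ass}
The following conditions hold.
\begin{enumerate}
\item \emph{Sample size.} $M\le\Lambda d$ and $M\log K/d\to\infty$.
\item \emph{Autocorrelation decay.} For every $0<\mu\le1$,
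\[
 \#\{g\in G:|\varrho(g)|\ge\mu\}\le\exp\big(\Lambda(1/\mu-1)\big).
\]
\item \emph{Broadband signal.} $\nu\|\theta\|=o(\log K)$, and
$\sup_{\|v\|=1}\sum_{g\in G}\ip{\T_g\theta}{v}^2\le K^{o(1)}$.
\end{enumerate}
\end{assum}

The lower bound on $M$ says that $\nu=o(b)$, so that the template stands out from the noise after the first round. Part (2) asks only for logarithmic decay, in the spirit of Berman's condition~\cite{berman}. It holds if $\varrho(g)=o(1/\log K)$ uniformly over $g\ne\id$, which is the decay condition used in~\cite{efn}. It also allows correlations of order one between neighboring pixels.

Part (3) is trivial for $\theta=0$. For cyclic shifts, the supremum equals $d\max_k|\Theta[k]|^2$, where $\Theta$ is the unitary discrete Fourier transform of $\theta$. Given (1), part (3) therefore holds w.h.p.\ for a white Gaussian signal with $\E\|\theta\|^2=\alpha\log d$, for any fixed $\alpha$.

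\section{Cryo-EM and Previous Work}\label{sec:cryo}

In single-particle cryo-EM, a molecule is reconstructed from many noisy images whose poses are unknown. Classical pipelines estimate the poses by matching against a reference, update the reference, and iterate. The iteration~\eqref{eq:alg} is this procedure without the tomographic projection. Its tendency to retain the reference and to fit the noise has long been observed~\cite{sigworth,stewart}, and it was central to a dispute about validation in the field~\cite{henderson}. The number of images and the number of unknowns are often comparable in these experiments~\cite{romanov}, which motivates the regime $M\asymp d$.

\paragraph{Previous work.}
Most rigorous results on EfN concern a single round. Besides~\cite{efn}, Wang et al.~\cite{wang} analyzed averages of noise images selected for their correlation with a reference. Yin and Ling~\cite{yinling} treated one round of matching in the generalized Procrustes problem, including weak signals. Devilliers et al.~\cite{devilliers} proved that the population optimizer of the hard-assignment objective is generally inconsistent, a statement that does not involve the initialization.

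Several rounds are analyzed in~\cite{em} for expectation-maximization (EM). On pure noise, the population iterates keep the phases of the template while shrinking to zero. With finitely many observations, the bound obtained there for the squared phase error after $t$ rounds grows like $t^2/M$, so it does not control the final output.

Hard assignment is a form of Lloyd's algorithm, whose success from a good initialization is well understood; see Lu and Zhou~\cite{luzhou}. The closest negative result is due to Lederman et al.~\cite{lederman}. For two clusters, strong noise, and $d\gtrsim M^3$, they showed that almost every partition is a fixed point, because each observation pulls its own centroid toward itself. In our setting this self-influence adds about $d/M$ to the cross-correlation at the current alignment, while competing alignments typically differ by order one. We allow $d/M$ to be an arbitrarily small constant, so we cannot rely on the first assignment being a fixed point, and we must control the whole trajectory.

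Finally, Romanov, Bendory, and Ordentlich~\cite{romanov} studied~\eqref{eq:model} for cyclic shifts and Gaussian signals with $\E\|\theta\|^2=\alpha\log d$. They showed that $\alpha=2$ is the threshold for recovering the shifts when $\theta$ is known, and that $O(d/\log d)$ observations suffice for accurate estimation when $\alpha>2$. Our results describe what refinement from an imperfect template achieves in this regime.

\section{Main Results}\label{sec:main}

The behavior of the algorithm is governed by $\max_g\ip{\T_g\theta}{x}$, the response of the template to a correctly aligned signal. It competes with $b$, the largest response to noise.

\subsection{Below the threshold}

\begin{thm}[The template survives refinement]\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:below}
 \max_{g\in G}\ip{\T_g\theta}{x}\le(1-\eps)b .
\end{equation}
There is a constant $C$, depending only on $\Lambda$ and $\eps$, such that the following hold w.h.p.
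\begin{enumerate}
\item All iterates, including the final output, stay near the scaled template:
\begin{equation}\label{eq:main}
 \sup_{t\ge1}\|x^{(t)}-bx\|\le C\sqrt{d/M}.
\end{equation}
\item Over the entire run, the number of realignments satisfies
\[
 \sum_{t\ge1}\#\{i:R_i^{(t)}\ne R_i^{(t-1)}\}\le CM .
\]
\end{enumerate}
\end{thm}

The proof is completed in Appendix~\ref{app:main}. The theorem implies that the normalized correlation between $x^{(\infty)}$ and $x$ is $1-O(d/(M\log K))$, which tends to one.

For cyclic shifts, it also controls the Fourier phases. Let $\mathsf X$ be the unitary Fourier transform of $x$, and let $\delta\phi^{(t)}[k]\in[-\pi,\pi]$ be the phase difference between $x^{(t)}$ and $x$ at frequency $k$. A complex number of phase $\phi$ is at distance at least $|\phi|/\pi$ from $1$. Parseval's identity therefore gives
\[
 \sup_{t\ge1}\ \frac1d\sum_{k=0}^{d-1}|\mathsf X[k]|^2\,\big|\delta\phi^{(t)}[k]\big|^2=O\Big(\frac{1}{M\log d}\Big).
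\]
On average over frequencies, this is the order of the one-round error $1/(4M|\mathsf X[k]|^2\log d)$ obtained in~\cite{efn}. It now holds for all rounds at once.

The proof compares a budget with a cost. Suppose that the iterates travel a distance $\rho\nu$ from $bx$, where $\rho$ is a large constant. Within this distance, the objective can rise by at most $O(\nu^2\log\rho)$. On the other hand, each stretch of length about $\nu\log\rho$ forces the algorithm to use many alignments that are new in that stretch. Their contributions to the average are nearly orthogonal, and we show that they can nearly cancel in only a few rounds. By~\eqref{eq:mono}, each stretch then raises the objective by at least $\nu^2\rho^{-1/2}$. The total increase is at least $\nu^2\sqrt\rho/\log\rho$, which exceeds the budget.

Lower bounds on the progress made by linearly independent moves also appear in the smoothed analysis of local search~\cite{etscheid,angel}. The difficulty here is that there are $K^M$ assignments, far too many for a union bound. We describe the relevant assignments through the ranks of their cross-correlations, and prove a small-ball inequality that applies to such data-dependent alignments (Proposition~\ref{prop:small}).

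\subsection{Above the threshold}

The next result shows that the constant in~\eqref{eq:below} is optimal. Its proof, in Appendix~\ref{app:recovery}, follows the usual pattern for Lloyd's algorithm~\cite{luzhou}.

\begin{thm}[Recovery of the signal]\label{thm:recovery}
Let parts (1) and (3) of Assumption~\ref{ass} hold. Suppose that some $\theta^\star\in\{\T_g\theta:g\in G\}$ satisfies $\ip{\theta^\star}{x}\ge(1+\eps)b$ and, for all $g\ne\id$,
\begin{equation}\label{eq:sep}
 \ip{\T_g\theta^\star}{x}\le\ip{\theta^\star}{x}-\eps b,\qquad
 \ip{\T_g\theta^\star}{\theta^\star}\le(1-\eps)\|\theta\|^2 .
\end{equation}
Then w.h.p., uniformly in $t\ge1$,
\[
 \|x^{(t)}-\theta^\star\|=(1+o(1))\sqrt{d/M}.
\]
\end{thm}

To illustrate the two theorems, consider cyclic shifts and a signal $\theta\sim\mathcal N(0,\alpha d^{-1}\log d\,I_d)$, as in~\cite{romanov}. Let the template be partly right:
\[
 x=r\,\theta/\|\theta\|+\sqrt{1-r^2}\,u,\qquad 0\le r\le1,
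\]
where $u$ is a uniformly random unit vector orthogonal to $\theta$, and $(\theta,u)$ is independent of the noise. W.h.p., all normalized correlations at nonzero lags are $O(\sqrt{\log d/d})$, and $\ip{\theta}{x}=(r+o(1))\sqrt{\alpha\log d}$. For sample sizes as in Assumption~\ref{ass}, the final output is thus
\[
 \text{the template if }\alpha r^2<2,\qquad\text{the signal if }\alpha r^2>2 .
\]
In particular, for $2<\alpha<2/r^2$ the data determine the signal accurately, and the algorithm started at the truth stays there. Started at $x$, it terminates at $x$, and its normalized correlation with the signal remains $r+o(1)$.

\section{Extension to smooth templates}\label{sec:smooth}

We next ask what happens without Assumption~\ref{ass}(2). The smoothness of a template can be measured by its expected response to noise,
\[
 w(x)=\E\max_{g\in G}\ip{\T_gn_1}{x}.
\]
This quantity is about $\sqrt{2\log K}$ under Assumption~\ref{ass}(2). It stays bounded when a fixed smooth function is sampled on finer and finer grids.

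\begin{proposition}[Smooth templates do not survive]\label{prop:smooth}
Let $\theta=0$ and $\Lambda^{-1}\le M/d\le\Lambda$, and let $x$ be any unit vector. There is a constant $C$, depending only on $\Lambda$, such that w.h.p.
\[
 \sup_{t\ge2}\frac{|\ip{x^{(t)}}{x}|}{\|x^{(t)}\|}\le C\,\frac{w(x)+1}{(\log K)^{1/4}} .
\]
\end{proposition}

The reason is that the first average contains a broadband residue of the noise. The second round amplifies this residue until it dominates the smooth template. Together with Theorem~\ref{thm:main}, this gives the following transition.

\begin{corollary}[Power-law spectra]\label{cor:power}
Consider cyclic shifts on $\R^d$, with $\theta=0$ and $M/d\to c\in(0,\infty)$. Fix $\gamma\ge0$. Suppose that $\mathsf X[0]=0$ and $|\mathsf X[k]|^2\propto|k|^{-\gamma}$ for $k\ne0$, where $|k|=\min(k,d-k)$. The normalized correlation between $x^{(\infty)}$ and $x$ converges in probability to $1$ if $\gamma<1$, and to $0$ if $\gamma>1$.
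\end{corollary}

Both statements are proved in Appendix~\ref{app:smooth}.

\section{Discussion and outlook}\label{sec:outlook}

We have shown that, when $d/\log K\ll M=O(d)$, hard assignment does not repair the bias of a detailed template. Below an explicit threshold, the template is the final answer, whether or not the data contain a signal.

\subsection{Extensions and implications}

\paragraph{Agreement of half-sets.}
Suppose that the data are split in two, and that the halves are refined separately from the same template. Under the hypotheses of Theorem~\ref{thm:main}, the two outputs have norm about $b$ and differ by $O(\nu)$. Their normalized correlation tends to one, just as it does for a true signal. Convergence of the refinement and agreement of the halves are therefore no evidence of a signal when a detailed reference is shared. Together with Proposition~\ref{prop:smooth}, this supports the practice of combining independent refinement with a strongly low-pass filtered reference~\cite{scheres}.

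\paragraph{A diagnostic.}
If the noise level is known, the norm of the output separates the two regimes. The ratio $\|x^{(\infty)}\|/b$ tends to one in Theorem~\ref{thm:main}, and is at least $1+\eps-o(1)$ in Theorem~\ref{thm:recovery}.

\subsection{Future work}

\paragraph{Larger samples and stronger signals.}
The constant in Theorem~\ref{thm:main} depends on $\Lambda$, and we have not tried to optimize it. Our argument does not cover $M=d^{1+\delta}$ with $\delta>0$, nor signals whose norm is much larger than $\log K$. It remains open at what point additional data or additional signal release the algorithm from the template.

\paragraph{Intermediate smoothness.}
There is a gap between the templates of Theorem~\ref{thm:main} and those of Proposition~\ref{prop:smooth}. It contains the critical spectrum $\gamma=1$, and templates band-limited to $d^\beta$ frequencies with $0<\beta<1$.

\paragraph{Projections and soft assignments.}
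Our model omits the tomographic projection and has finitely many poses. The proof also uses that alignments change by jumps, so it says nothing about EM. Deciding whether EM escapes below the threshold~\eqref{eq:below} would clarify the advantage of soft assignments.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:prelim} fixes notation and estimates the first round. Appendix~\ref{app:small} proves the small-ball inequality, Appendix~\ref{app:ties} bounds the number of nearly optimal alignments, and Appendix~\ref{app:uniform} derives estimates that are uniform near the template. They are combined in Appendix~\ref{app:main} to prove Theorem~\ref{thm:main}. Appendices~\ref{app:recovery} and~\ref{app:smooth} contain the remaining proofs.

\section{Preliminaries}\label{app:prelim}

\subsection{Notations}

The letter $C$ denotes a positive constant that depends only on $\Lambda$ and $\eps$ and may change from line to line. All statements are for sufficiently large $K$.

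Replacing $y_i$ by $\T_{g_i}^{-1}y_i$ only relabels the alignments of the $i$-th observation, and the proofs of the two theorems work for any tie-breaking. We therefore assume that
\[
 y_i=\theta+n_i .
\]
By Assumption~\ref{ass}, we have $\Lambda^{-1/2}\le\nu=o(b)$ and $\nu\|\theta\|=o(b^2)$. Moreover, uniformly in $v\in\R^d$ and $u>0$,
\begin{equation}\label{eq:few}
 \#\{g:|\ip{\T_g\theta}{v}|>u\}\le K^{o(1)}\|v\|^2/u^2 .
\end{equation}
If $g\ne\id$ and $\varrho(g)\ne0$, the set in Assumption~\ref{ass}(2) with $\mu=|\varrho(g)|$ has at least two elements. Hence
\begin{equation}\label{eq:rho0}
 |\varrho(g)|\le\varrho_0:=\frac{\Lambda}{\Lambda+\log2}<1\qquad(g\ne\id).
\end{equation}

For a unit vector $z$, define the \emph{score} and the \emph{gap} of an alignment by
\[
 s_i(g,z)=b\big(\ip{\T_gy_i}{z}-b\big),\qquad h_i(g,z)=\max_{g'}s_i(g',z)-s_i(g,z).
\]
Its \emph{rank} $q_i(g,z)\in[K]$ is its position when $G$ is sorted by decreasing score, with ties broken in a fixed order.

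An \emph{assignment} is an element $R\in G^M$. We identify it with the set of its $M$ \emph{atoms} $(i,R_i)$, and put
\[
 \bar y(R)=\frac1M\sum_i\T_{R_i}y_i,\qquad
 \bar s(R,z)=\frac1d\sum_is_i(R_i,z)=\frac b{\nu^2}\big(\ip{\bar y(R)}{z}-b\big).
\]
Expanding the square gives
\begin{equation}\label{eq:square}
 \|\bar y(R)\|^2-b^2=\|\bar y(R)-bz\|^2+2\nu^2\,\bar s(R,z).
\end{equation}
Finally, $z^{(t)}=x^{(t)}/\|x^{(t)}\|$ is the direction of the $t$-th iterate.

\subsection{The first round}

\begin{lem}\label{lem:first}
Under Assumption~\ref{ass}, w.h.p.\ all iterates are nonzero and $\bar s(R^{(t)},z^{(t)})\ge-C$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $\xi_g=\ip{\T_gn_1}{x}$ and $G_0=\{g:|\ip{\T_g\theta}{x}|\le1/b\}$. By~\eqref{eq:few}, $|G_0|\sim K$. Thus $N=\#\{g\in G_0:\xi_g>b\}$ satisfies $\E N\to1$.

For $g\ne g'$, the correlation of $\xi_g$ and $\xi_{g'}$ is $r=\varrho(g'g^{-1})$. Bound the logarithm of their joint density by its tangent plane at $(b,b)$. With~\eqref{eq:scales} and~\eqref{eq:rho0}, this gives
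\[
 \PP(\xi_g>b,\ \xi_{g'}>b)\le\frac{(1+r)^2e^{-b^2/(1+r)}}{2\pi b^2\sqrt{1-r^2}}\le CK^{-2}K^{2|r|/(1+|r|)} .
\]
Put $\beta=(1-\varrho_0)/(1+\varrho_0)$. The last factor is always at most $K^{1-\beta}$. For a given $g$, at most $K^\beta$ elements $g'$ have $|r|\ge\Lambda/(\beta\log K)$, and for the others the last factor is at most $e^{2\Lambda/\beta}$. Hence $\E N^2\le C$. By the Cauchy--Schwarz inequality, $\PP(N\ge1)\ge p_0$ for a constant $p_0>0$.

Let $F(u)=\PP(\max_{g\in G_0}\xi_g\le b+u/b)$. Then $F(0)\le1-p_0$, and a union bound gives $F(u)\ge1-e^{-u}$ for $u\ge0$. The function $F$ is log-concave, since marginals of log-concave functions are log-concave~\cite{prekopa}. Comparing its values at $0$ and $\log(2/p_0)$, we get $F(-u)\le e^{-u/C}$ for $u\ge0$.

Since $\max_gs_1(g,x)\ge b(\max_{g\in G_0}\xi_g-b)-1$, the negative part of $\max_gs_1(g,x)$ has second moment at most $C$. Chebyshev's inequality and $M\le\Lambda d$ give $\bar s(R^{(0)},x)\ge-C$ w.h.p. In particular, $\ip{x^{(1)}}{x}>0$. For $t\ge1$, \eqref{eq:mono} shows that $x^{(t)}\ne0$ and
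\[
 \ip{x^{(t+1)}}{z^{(t)}}\ge\|x^{(t)}\|\ge\|x^{(1)}\|\ge\ip{x^{(1)}}{x}.
\]
Thus $\bar s(R^{(t)},z^{(t)})\ge\bar s(R^{(0)},x)$.
\end{proof}

\subsection{A bound for arbitrary alignments}

\begin{lem}\label{lem:crude}
If $M\le\Lambda d$, then w.h.p., for all $S\subseteq[M]$ and $R\in G^M$,
\[
 \Big\|\sum_{i\in S}\T_{R_i}n_i\Big\|\le C\big(\sqrt{|S|d}+|S|b\big).
\]
\end{lem}

\begin{proof}
For fixed $R$ and $|S|=k\ge1$, the sum has law $\mathcal N(0,kI_d)$. By Gaussian concentration, its norm exceeds $\sqrt k\,\big(\sqrt d+\sqrt{2(M+d+k\log K)}\big)$ with probability at most $e^{-M-d}K^{-k}$. Summing over $S$ and $(R_i)_{i\in S}$ gives at most $e^{-d}$.
\end{proof}

\section{A small-ball inequality for data-dependent alignments}\label{app:small}

For assignments $R$ and $R'$, let
\[
 D(R,R')=\sum_i(\T_{R_i}-\T_{R_i'})y_i,\qquad k(R,R')=\#\{i:R_i\ne R_i'\}.
\]
For a list of pairs $(R^j,R'^j)$, $j\in[J]$, let $f_j$ be the number of atoms that belong to the symmetric difference $R^j\triangle R'^j$ and to none of the earlier symmetric differences. A family of assignments is \emph{$\delta$-spread} if any two members $R,R'$ satisfy
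\[
 \#\{i:R_i=gR_i'\}\le\delta M\qquad\text{for every }g\ne\id.
\]
A \emph{local rule} is a random assignment in which each $R_i$ is a prescribed measurable function of $y_i$ alone.

\begin{proposition}\label{prop:small}
Let Assumption~\ref{ass}(1) hold, and put $\kappa=1/4000$. The following bounds hold for large $K$, uniformly over the local rules.
\begin{enumerate}
\item For two local rules, with $D=D(R,R')$ and $k=k(R,R')$,
\[
 \PP\big(k\ge1,\ \|D\|^2\le\kappa dk\big)\le e^{-\kappa d}.
\]
\item Fix an integer $J$, numbers $a,\eta>0$, and a sequence $\delta_K\to0$. Given $J$ pairs of local rules, consider the event that they form a $\delta_K$-spread family and that
\[
 f_j\ge aM\quad\text{and}\quad\|D(R^j,R'^j)\|^2\le\eta^2df_j\qquad\text{for all }j\in[J].
\]
This event has probability at most $(2\eta)^{Jd}$.
\end{enumerate}
\end{proposition}

We use characteristic functions, as in~\cite{halasz}, and write $\iota=\sqrt{-1}$. The next lemma says that conditioning a Gaussian vector on a not too unlikely event affects few directions. Its proof is a version of the entropy argument known as pinning~\cite{montanari,raghavendra}.

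\begin{lem}\label{lem:pin}
Let $y\sim\mathcal N(\theta,I_d)$, let $A\subseteq\R^d$ have $\PP(y\in A)=p>0$, and let $m>0$. There is an orthogonal projection $P$ of rank at most $m$ such that, for all $\xi\in\R^d$,
\[
 \big|\E[e^{\iota\ip{\xi}{y}}\mid y\in A]\big|\le e^{-\|\xi-P\xi\|^2/2}+\sqrt{2m^{-1}\log(1/p)} .
\]
\end{lem}

\begin{proof}
For a subspace $V$, let $H(V)$ be the relative entropy of the conditional law of the projection of $y$ onto $V$, with respect to its unconditional law. Then $0\le H(V)\le\log(1/p)$. Starting from $V=\{0\}$, adjoin a unit vector $u\perp V$ whenever this increases $H$ by more than $m^{-1}\log(1/p)$. The process stops with $\dim V\le m$. Let $P$ be the projection onto the final $V$.

Write $\xi=P\xi+\lambda u$, with $u\perp V$ a unit vector; the case $\xi\in V$ is trivial. Consider the law of $\ip uy$ given $y\in A$ and $Py$. By the chain rule, its relative entropy with respect to $\mathcal N(\ip u\theta,1)$ is on average at most $m^{-1}\log(1/p)$. By the inequalities of Pinsker and Jensen, the $L^1$ distance between these two laws is on average at most $\sqrt{2m^{-1}\log(1/p)}$. The claim follows by conditioning on $Py$.
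\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
In part (1), set $J=1$. Let $\pi_i\in G^{2J}$ list the values of the rules at the $i$-th observation, and let $\pi=(\pi_i)_i$. Given $\pi$, the observations are independent, and $y_i$ is conditioned on an event whose probability $p_i$ depends on $\pi_i$. Lemma~\ref{lem:pin} with $m=\sqrt d$ provides a projection $P_i$ and an error term $\zeta_i$, both functions of $\pi_i$. The $\zeta_i$ are independent. Since $\E\log(1/p_i)\le2J\log K\le2J\log d$, Jensen's inequality gives $\E\zeta_i\le d^{-1/5}$.

Let $B_i$ be $Jd\times d$ matrices determined by $\pi$. For $U\subseteq[M]$, put
\[
 \Gamma_U=\sum_{i\notin U}B_i(I-P_i)B_i^\top .
\]
We use $e^{-\|v\|^2/2}=\E_\xi e^{\iota\ip\xi v}$, with $\xi$ standard Gaussian, and expand the product:
\begin{align*}
 \E\big[e^{-\|\sum_iB_iy_i\|^2/2}\mid\pi\big]
 &\le\E_\xi\prod_i\Big(e^{-\|(I-P_i)B_i^\top\xi\|^2/2}+\zeta_i\Big)\\
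 &=\sum_{U\subseteq[M]}\det(I+\Gamma_U)^{-1/2}\prod_{i\in U}\zeta_i .
\end{align*}
Suppose that, on an event $\mathcal A$ determined by $\pi$, we have $\det(I+\Gamma_U)^{-1/2}\le\beta$ whenever $|U|\le m_0$. Since $\sum_Ud^{-|U|/10}=(1+d^{-1/10})^M=e^{o(d)}$, it follows that
\begin{equation}\label{eq:laplace}
 \E\big[\one_{\mathcal A}\,e^{-\|\sum_iB_iy_i\|^2/2}\big]\le e^{o(d)}\big(\beta+d^{-m_0/10}\big).
\end{equation}

\paragraph{Proof of (1).}
Let $k_0=d/(100\log d)$, $\mathcal A=\{k\ge k_0\}$, $m_0=k_0/2$, and $B_i=(\T_{R_i}-\T_{R_i'})/\sqrt k$ on $\mathcal A$. Then $\Gamma_U\preceq4I$. By~\eqref{eq:free}, each $i\notin U$ with $R_i\ne R_i'$ contributes at least $(2d-4\sqrt d)/k\ge d/k$ to $\tr\Gamma_U$. Hence $\tr\Gamma_U\ge d/2$ when $|U|\le m_0$. Since $\log(1+u)\ge2u/5$ on $[0,4]$, we may take $\beta=e^{-d/10}$. Thus~\eqref{eq:laplace} gives
\[
 \E\big[\one_{k\ge k_0}\,e^{-\|D\|^2/(2k)}\big]\le e^{-d/2000+o(d)} .
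\]

For $1\le k<k_0$, there are at most $k_0(MK^2)^{k_0}\le e^{d/25}$ ways to choose the indices at which the assignments differ and their values there. For each fixed choice, $D/\sqrt k$ is Gaussian, with covariance at most $4I$ and of trace $2d$. So $\E e^{-\|D\|^2/(2k)}\le e^{-d/10}$ for that choice. Summing, we see that the last display remains true with $\one_{k\ge1}$ in place of $\one_{k\ge k_0}$. Markov's inequality bounds the probability in (1) by $e^{\kappa d/2-2\kappa d+o(d)}\le e^{-\kappa d}$.

\paragraph{Proof of (2).}
Let $\mathcal A$ be the event that the family is $\delta_K$-spread and all $f_j\ge aM$. On $\mathcal A$, let the $j$-th block of $B_i$ be $(\T_{R_i^j}-\T_{R_i'^j})/(\eta\sqrt{f_j})$. The squared operator norm of $B_i$ is $O(1/M)$. Take $m_0=\sqrt{Md/\log d}$. Since $M\log d/d\to\infty$, we have $m_0=o(M)$ and $m_0\log d/d\to\infty$.

Let $\chi^j=\one_{R^j}-\one_{R'^j}\in\R^{[M]\times G}$. The $(j,l)$ block of $\sum_iB_iB_i^\top$ equals
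\[
 \frac1{\eta^2\sqrt{f_jf_l}}\sum_{g\in G}c_{jl}(g)\T_g,\qquad
 c_{jl}(g)=\sum_i\sum_{r\in G}\chi^j(i,gr)\chi^l(i,r).
\]
Here $c_{jl}(\id)=\ip{\chi^j}{\chi^l}$ and $\sum_g|c_{jl}(g)|\le4M$. The spread condition gives $|c_{jl}(g)|\le4\delta_KM$ for $g\ne\id$. By~\eqref{eq:free}, the $\T_g$ are orthogonal in the Frobenius inner product. Therefore $\sum_{g\ne\id}c_{jl}(g)\T_g$ has Frobenius norm at most $4M\sqrt{d\delta_K}$, and trace norm at most $4Md\sqrt{\delta_K}$.

Removing the indices in $U$ and inserting the projections changes $\sum_iB_iB_i^\top$ by $O(d|U|/M+\sqrt d)$ in trace norm. Consequently, for $|U|\le m_0$, the matrix $\Gamma_U$ is within $o(d)$ in trace norm of $\eta^{-2}\Sigma\otimes I_d$, where $\Sigma_{jl}=\ip{\chi^j}{\chi^l}/\sqrt{f_jf_l}$.

The vector $\chi^j$ has $f_j$ entries $\pm1$ at positions where all earlier vectors vanish. Its squared distance from their span is thus at least $f_j$, and so $\det\Sigma\ge1$. On positive semidefinite matrices, $\Gamma\mapsto\log\det(I+\Gamma)$ is $1$-Lipschitz in trace norm. We may therefore take $\beta=\eta^{Jd}e^{o(d)}$ in~\eqref{eq:laplace}. On the event in (2), $\|\sum_iB_iy_i\|^2\le Jd$. By Markov's inequality, its probability is at most $e^{Jd/2+o(d)}\eta^{Jd}\le(2\eta)^{Jd}$.
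\end{proof}

\section{Nearly optimal alignments}\label{app:ties}

Fix $p=200$, and let
\[
 W_i(z)=\sum_{g\in G}e^{-9p\,h_i(g,z)}\in[1,K].
\]
Every element ranked before $g$ has a gap at most $h_i(g,z)$. Hence
\begin{equation}\label{eq:rank}
 \log q_i(g,z)\le9p\,h_i(g,z)+\log W_i(z).
\end{equation}
Call the $i$-th observation \emph{regular} if $\max_g\ip{\T_gn_i}{x}\le2b$. This fails with probability at most $Ke^{-2b^2}\le K^{-2}$.

\begin{lem}\label{lem:ties}
Let Assumption~\ref{ass}(2) hold. For every unit vector $z$ with $\|z-x\|\le1/(8p)$,
\[
 \E\big[W_1(z)^p\,\one_{\mathrm{regular}}\big]\le C .
\]
\end{lem}

\begin{proof}
Put $\mu=1/(8p)$. Call $g$ and $g'$ \emph{neighbors} if $|\varrho(g'g^{-1})|\ge\mu$. This relation is symmetric and reflexive, and each element has at most $B=e^{8p\Lambda}$ neighbors. A set $U\subseteq G$ is \emph{separated} if it has $p$ elements, no two of which are neighbors. It is \emph{dominant} if, in addition, each of its elements has a strictly larger score $s_1(\cdot,z)$ than every element with no neighbor in $U$.

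For any score vector, there are at most $B^p$ dominant sets. Indeed, suppose that fewer than $p$ elements of a dominant set are known. Among the elements of $G$ that are not neighbors of the known ones, take the highest ranked. The unknown members are among these candidates, so the chosen element must be a neighbor of an unknown member. This identifies one more member up to $B$ choices.

Fix $0\le h\le b^2$ and a separated set $U$, and put $u=2(h+1)$. Let $A_U$ be the set of regular noise vectors for which every element of $U$ has gap at most $h$. Adding
\[
 v=\frac ub\sum_{g\in U}\T_g^{-1}x
\]
to the noise changes the score of $g'$ by $u\sum_{g\in U}\ip{\T_{g'g^{-1}}x}{z}$. The inner product is at least $1-\mu$ if $g'=g$, and has modulus at most $2\mu$ if $g$ and $g'$ are not neighbors. So the members of $U$ gain at least $3u/4$, and elements with no neighbor in $U$ gain at most $u/4$. Since $u/2>h$, the set $U$ is dominant on $A_U+v$.

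For $n\in A_U$, the ratio of the Gaussian densities at $n$ and $n+v$ is
\[
 e^{\ip nv+\|v\|^2/2}\le e^{2pu+p^2u^2/(2b^2)}\le e^{8p^2(h+1)} .
\]
It follows that
\[
 \sum_U\PP(n_1\in A_U)\le e^{8p^2(h+1)}\sum_U\PP(U\text{ is dominant})\le B^pe^{8p^2(h+1)} .
\]
Let $N(h)$ be the number of elements with gap at most $h$. If $N(h)\ge2pB$, they contain at least $(N(h)/2)^p/p!$ separated sets. Thus the $L^p$ norm of $N(h)\one_{\mathrm{regular}}$ is at most $Ce^{8ph}$. The same bound holds for $h>b^2$, because $K\le e^{b^2}$. Now apply Minkowski's inequality to $W_1(z)\le\sum_{m\ge0}e^{-9pm}N(m+1)$.
\end{proof}

\section{Uniform estimates near the template}\label{app:uniform}

In this appendix and the next, the hypotheses of Theorem~\ref{thm:main} are in force. Let $\rho$ be a large constant and $L=\log\rho$. \emph{The constants $C$ never depend on $\rho$.} We first choose $\rho$ large in terms of $\Lambda$ and $\eps$, and then let $K\to\infty$.

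On the unit sphere, define
\[
 \dist(z,z')=\frac b\nu\|z-z'\|,\qquad \Z=\{z:\|z\|=1,\ \dist(z,x)\le\rho\}.
\]
Let $\Net$ be a maximal subset of $\Z$ that contains $x$ and whose points are at mutual distance at least $1$. Every point of $\Z$ is within distance $1$ of $\Net$. By comparison of volumes, a ball of radius $r\ge1$ contains at most $(3r)^d$ points of $\Net$. Uniformly over $z\in\Z$, we have $\|z-x\|=o(1)$ and
\begin{equation}\label{eq:belowz}
 \max_g\ip{\T_g\theta}{z}\le(1-\eps)b+\rho\nu\|\theta\|/b\le(1-\eps/2)b .
\end{equation}

\begin{lem}[Sums of aligned observations]\label{lem:sums}
W.h.p., for all $z\in\Net$, $R\in G^M$, $S\subseteq[M]$, and $\lambda\in\{\sqrt L,\rho^4\}$,
\begin{align}
 \frac1d\sum_{i=1}^Ms_i(R_i,z)_+&\le CL,\label{eq:pos}\\
 \frac1{M\nu}\Big\|\sum_{i\in S}(\T_{R_i}y_i-bz)\Big\|&\le\frac{\lambda|S|}M+\frac{CL-4\bar s(R,z)}\lambda .\label{eq:sums}
\end{align}
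\end{lem}

\begin{proof}
Let $\psi(s)=2s_--\eps s_+/4$. For $z\in\Z$ and $\|\omega\|\le\rho^4\nu$, put
\[
 V_{i,g}=\ip{\T_gy_i-bz}{\omega}-\psi(s_i(g,z))-\|\omega\|^2/2 .
\]
We first show that $\sum_g\E e^{V_{1,g}}\le C$.

Let $\omega^\perp$ be the component of $\omega$ orthogonal to $z$. Write $s=s_1(g,z)$, $m=\ip{\T_g\theta}{z}$, and $m'=\ip{\T_g\theta}{\omega^\perp}$. Then
\[
 \ip{\T_gy_1-bz}{\omega}=\ip z\omega\,s/b+m'+\ip{\T_gn_1}{\omega^\perp},
\]
and the last term is independent of $s$. Since $\|\omega\|\le\eps b/4$ for large $K$,
\[
 \E e^{V_{1,g}}\le e^{m'}\,\E\exp\big(\eps|s|/4-\psi(s)\big).
\]
If $|m|\le1/b$ and $|m'|\le1$, the density of $s$ is $b^{-1}\varphi(b+s/b-m)\le e^{1-s}/K$. In this case $\E e^{V_{1,g}}\le C/K$. By~\eqref{eq:few}, only $K^{o(1)}$ elements $g$ remain. For these, we use $\eps|s|/4-\psi(s)\le\eps s/2$, the bound $|m'|\le\rho^4\nu\|\theta\|=o(b^2)$, and~\eqref{eq:belowz}. They give
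\[
 \E e^{V_{1,g}}\le\exp\Big(o(b^2)+\frac{\eps b(m-b)}2+\frac{\eps^2b^2}8\Big)\le e^{-\eps^2b^2/8+o(b^2)} .
\]
The remaining elements thus contribute $o(1)$ in total, which proves the claim.

By independence, $\E\prod_i(1+\sum_ge^{V_{i,g}})\le e^{Cd}$. The product dominates $\exp(\sum_{i\in S}V_{i,R_i})$ for every $S$ and $R$. Apply Markov's inequality and a union bound over $z\in\Net$ and $\omega=\lambda\nu u$, where $\lambda\in\{0,\sqrt L,\rho^4\}$ and $u$ ranges over a Euclidean $1/2$-net of the unit sphere with at most $5^d$ points. W.h.p., $\sum_{i\in S}V_{i,R_i}\le CdL$ for all these choices and all $S,R$. Maximizing over $u$ yields
\begin{equation}\label{eq:master}
 \frac{\lambda\nu}2\Big\|\sum_{i\in S}(\T_{R_i}y_i-bz)\Big\|\le\frac{\lambda^2\nu^2|S|}2+\sum_{i\in S}\psi(s_i(R_i,z))+CdL .
\end{equation}
Taking $\lambda=0$ and $S=\{i:s_i(R_i,z)>0\}$ proves~\eqref{eq:pos}. Consequently, for every $S$,
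\[
 \frac1d\sum_{i\in S}\psi(s_i(R_i,z))\le\frac2d\sum_{i=1}^Ms_i(R_i,z)_-\le CL-2\bar s(R,z).
\]
Multiplying~\eqref{eq:master} by $2/(\lambda d)$ and using $d=M\nu^2$ proves~\eqref{eq:sums}.
\end{proof}

\begin{lem}[Near ties]\label{lem:W}
W.h.p., $\sum_i\log W_i(z)\le dL/150$ for all $z\in\Net$, and $\sum_{i\in S}\log W_i(x)\le Cd\rho^{-3}$ for all $S$ with $|S|\le\rho^{-6}M$.
\end{lem}

\begin{proof}
By Markov's inequality, w.h.p.\ at most $M/K$ observations are not regular. They contribute at most $(M/K)\log K=o(d)$ to either sum.

By Lemma~\ref{lem:ties}, $\E\prod_{i\text{ regular}}W_i(z)^{200}\le e^{Cd}$. Markov's inequality and a union bound over $\Net$ show that, w.h.p., the regular observations contribute at most $(d\log(3\rho)+Cd)/200$ to the first sum. This proves the first claim for large $\rho$.

By Lemma~\ref{lem:ties} and Chebyshev's inequality, $\sum_{i\text{ regular}}W_i(x)\le CM$ w.h.p. Since $\log W\le\sqrt W$, the Cauchy--Schwarz inequality bounds the regular part of the second sum by $\sqrt{CM|S|}$.
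\end{proof}

\begin{lem}[Relative alignments]\label{lem:spread}
There is a deterministic sequence $\delta'_K\to0$ such that the following holds w.h.p. For every $g\ne\id$, at most $\delta'_KM$ indices $i$ admit an $r\in G$ with
\[
 s_i(r,x)\ge-b\nu\quad\text{and}\quad s_i(gr,x)\ge-b\nu .
\]
\end{lem}

\begin{proof}
The condition $s_i(r,x)\ge-b\nu$ means that $\ip{\T_ry_i}{x}\ge b-\nu$. There are $K^{o(1)}$ elements $r$ with $\ip{\T_r\theta}{x}>1$. By~\eqref{eq:below}, each of them satisfies the condition with probability at most $e^{-(\eps b-\nu)^2/2}$.

If neither $r$ nor $gr$ is of this kind, the two conditions force $\ip{\T_rn_i+\T_{gr}n_i}{x}\ge2(b-\nu-1)$. By~\eqref{eq:rho0}, this has probability at most $K^{-2/(1+\varrho_0)+o(1)}$. Summing over $r$, a given index is counted with probability $o(1)$, uniformly in $g$. By Hoeffding's inequality, the count exceeds its mean by $M^{3/4}$ with probability at most $e^{-2\sqrt M}$. Since $K\le d\le M\log d$, a union bound over $g$ completes the proof.
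\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the events of Lemma~\ref{lem:first} and Lemmas~\ref{lem:sums}--\ref{lem:spread}. Let
\[
 \tau=\inf\{t:z^{(t)}\notin\Z\}\in\{1,2,\dots,\infty\}.
\]
The goal is to show that $\tau=\infty$. For $t<\tau$, choose $\tilde z^{(t)}\in\Net$ with $\dist(\tilde z^{(t)},z^{(t)})\le1$. For $t\ge1$, put
\[
 D_t=D(R^{(t)},R^{(t-1)})=M(x^{(t+1)}-x^{(t)}),\qquad k_t=k(R^{(t)},R^{(t-1)}).
\]

\subsection{The budget}

Fix $t<\tau$, and abbreviate $R=R^{(t)}$, $z=z^{(t)}$, and $\tilde z=\tilde z^{(t)}$. Let $\Delta=\|x^{(t+1)}-b\tilde z\|/\nu$. Since $\ip{\tilde z}{\tilde z-z}\ge0$, Lemma~\ref{lem:first} gives
\[
 \bar s(R,\tilde z)\ge\bar s(R,z)+\frac b{\nu^2}\ip{x^{(t+1)}-b\tilde z}{\tilde z-z}\ge-C-\Delta .
\]
Now~\eqref{eq:sums} with $S=[M]$ and $\lambda=\sqrt L\ge8$ yields $\Delta\le C\sqrt L+\Delta/2$. Thus
\begin{equation}\label{eq:Delta}
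 \Delta\le C\sqrt L,\qquad\bar s(R,\tilde z)\ge-C\sqrt L .
\end{equation}
Applying~\eqref{eq:sums} again, and using $b\|\tilde z-z\|\le\nu$, we get
\begin{equation}\label{eq:subsets}
 \Big\|\sum_{i\in S}\big(\T_{R_i^{(t)}}y_i-bz^{(t)}\big)\Big\|\le CM\nu\sqrt L\qquad\text{for all }S\subseteq[M].
\end{equation}
Take $S=[M]$, and recall that $\big\|v/\|v\|-z\big\|\le2\|v-bz\|/b$ for $v\ne0$. It follows that
\begin{equation}\label{eq:step}
 \dist(z^{(t+1)},z^{(t)})\le C\sqrt L,\qquad\|x^{(t+1)}-bx\|\le2\rho\nu .
\end{equation}

By~\eqref{eq:square}, \eqref{eq:pos}, and~\eqref{eq:Delta}, we have $\|x^{(t+1)}\|^2\le b^2+C\nu^2L$. By~\eqref{eq:square} and Lemma~\ref{lem:first}, we have $\|x^{(1)}\|^2\ge b^2-C\nu^2$. Summing~\eqref{eq:mono} gives the budget
\begin{equation}\label{eq:budget}
 \sum_{1\le t<\tau}\|D_t\|^2\le CLMd .
\end{equation}
Finally, \eqref{eq:square} with $z=x$, together with~\eqref{eq:step} and $\|x^{(t+1)}\|\ge\|x^{(1)}\|$, gives
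\begin{equation}\label{eq:base}
 \bar s(R^{(t)},x)\ge-C\rho^2\qquad(t<\tau).
\end{equation}

\subsection{Describing the assignments by ranks}

\begin{lem}\label{lem:describe}
For all $t<\tau$ and all $S\subseteq[M]$ with $|S|\le\rho^{-6}M$,
\begin{align}
 \sum_{i=1}^M\log q_i(R_i^{(t)},\tilde z^{(t)})&\le dL/100,\label{eq:rank1}\\
 \sum_{i\in S}\log q_i(R_i^{(t)},x)&\le Cd/\rho .\label{eq:rank2}
\end{align}
Moreover, the family $\{R^{(t)}:t<\tau\}$ is $\delta_K$-spread for a deterministic sequence $\delta_K\to0$.
\end{lem}

\begin{proof}
Keep the abbreviations above, and let $\tilde R$ maximize the scores in direction $\tilde z$. Then $\bar s(\tilde R,\tilde z)\ge-C\sqrt L$ by~\eqref{eq:Delta}, so~\eqref{eq:sums} gives $\|\bar y(\tilde R)-b\tilde z\|\le C\nu\sqrt L$. Since $R$ is optimal in direction $z$,
\[
 \frac1d\sum_ih_i(R_i,\tilde z)=\frac b{\nu^2}\ip{\bar y(\tilde R)-\bar y(R)}{\tilde z}
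 \le\frac b{\nu^2}\ip{\bar y(\tilde R)-\bar y(R)}{\tilde z-z}\le C\sqrt L .
\]
By~\eqref{eq:rank} and Lemma~\ref{lem:W}, the left side of~\eqref{eq:rank1} is at most $Cd\sqrt L+dL/150$. This proves~\eqref{eq:rank1} for large $\rho$.

Next, let $v=\sum_{i\in S}(\T_{R_i^{(0)}}-\T_{R_i})y_i$. Apply~\eqref{eq:sums} at $x$ to both assignments, with $\lambda=\rho^4$. By~\eqref{eq:base}, this gives $\|v\|\le CM\nu\rho^{-2}$. Each $R_i$ is optimal in direction $z$, so $\ip vz\le0$. Hence
\[
 \sum_{i\in S}h_i(R_i,x)=b\ip vx\le b\ip v{x-z}\le\rho\nu\|v\|\le Cd/\rho .
\]
Now~\eqref{eq:rank2} follows from~\eqref{eq:rank} and Lemma~\ref{lem:W}.

By~\eqref{eq:pos} and~\eqref{eq:base}, $\sum_is_i(R_i,x)_-\le C\rho^2d$. So $s_i(R_i,x)<-b\nu$ for at most $C\rho^2(\nu/b)M$ indices. Lemma~\ref{lem:spread} then gives the last claim, with $\delta_K=\delta'_K+C\rho^2\nu/b$.
\end{proof}

\subsection{Cancellations are rare}

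Call a round $1\le t<\tau$ \emph{small} if $k_t\le\rho^{-6}M$, and \emph{large} otherwise.

\begin{lem}\label{lem:cancel}
Outside a further event of probability $o(1)$, the following hold.
\begin{enumerate}
\item Every small round satisfies $\|D_t\|^2\ge\kappa dk_t$.
\item Let $J\in\{1,8\}$ and $1\le t_1<\dots<t_J<\tau$. Suppose that the points $\tilde z^{(t_j)},\tilde z^{(t_j-1)}$, $j\in[J]$, are all within distance $L$ of each other. Suppose also that the pairs $(R^{(t_j)},R^{(t_j-1)})$ have $f_j\ge\rho^{-11}M$ for all $j$. Then $\|D_{t_j}\|^2>\rho^{-4/J}df_j$ for some $j$.
\item There are at most $\rho^{11}$ large rounds.
\end{enumerate}
\end{lem}

\begin{proof}
A fixed direction $z$ and fixed integers $q_i\in[K]$ define a local rule: choose for $y_i$ the alignment of rank $q_i$ in direction $z$. Since $\sum_{q\ge1}q^{-2}\le2$,
\begin{equation}\label{eq:count}
 \#\Big\{(q_i)_{i\in S}:\sum_{i\in S}\log q_i\le E\Big\}\le e^{2E}\,2^{|S|}.
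\end{equation}

For (1), consider the pairs of local rules obtained as follows. Choose a set $S$ with $|S|\le\rho^{-6}M$, and two rank vectors on $S$, for the direction $x$, that obey the bound~\eqref{eq:rank2}. Outside $S$, let both rules equal $\id$. This is a deterministic collection, and by~\eqref{eq:count} it has at most $e^{Cd/\rho}$ members. By Lemma~\ref{lem:describe}, for every small round some member has $D=D_t$ and $k=k_t$. Proposition~\ref{prop:small}(1) and a union bound prove (1), once $C/\rho\le\kappa/2$.

For (2), each of the $2J$ assignments is the value of a local rule given by a point of $\Net$ and a rank vector that obeys~\eqref{eq:rank1}. The first point has at most $(3\rho)^d$ possible values, and each further point has at most $(3L)^d$. By~\eqref{eq:count}, the number of lists of rules to be considered is at most
\[
 (3\rho)^d\big((3L)^d\rho^{d/50}2^M\big)^{16}\le\rho^{3d/2}
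\]
for large $\rho$. The assignments along the trajectory are $\delta_K$-spread. Apply Proposition~\ref{prop:small}(2) with $a=\rho^{-11}$ and $\eta=\rho^{-2/J}$. The probability of a violation is at most $\rho^{3d/2}\,2^{8d}\rho^{-2d}$, which tends to zero.

For (3), apply (2) with $J=1$ to a large round. The distance condition holds by~\eqref{eq:step}, and $f_1=2k_t$. Hence $\|D_t\|^2\ge\rho^{-10}Md$. By~\eqref{eq:budget}, there are at most $CL\rho^{10}\le\rho^{11}$ such rounds.
\end{proof}

\subsection{The cost of moving}

\begin{lem}\label{lem:cost}
On the event of Lemma~\ref{lem:cancel}, let $0\le u<v<\tau$, where $v$ is the first time after $u$ with $\dist(z^{(v)},z^{(u)})\ge L/4$. Then
\[
 \sum_{u<t\le v}\|D_t\|^2\ge\rho^{-1/2}Md .
\]
\end{lem}

\begin{proof}
We first show that many atoms are used. For $j=0,\dots,10$, take the first time in $[u,v]$ at which the distance from $z^{(u)}$ is at least $jL/40$. By~\eqref{eq:step}, the directions at these eleven times are at mutual distance at least $L/50$. Let $t,t'$ be two of the times, and let $S=\{i:R_i^{(t)}=R_i^{(t')}\}$. Subtracting the two sums in~\eqref{eq:subsets} gives
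\[
 |S|\,b\|z^{(t)}-z^{(t')}\|\le CM\nu\sqrt L,
\]
so $|S|\le CM/\sqrt L$. For large $\rho$, the eleven assignments therefore contain at least $10M$ distinct atoms.

For $u<t\le v$, let $F_t$ be the number of atoms of $R^{(t)}$ that belong to none of $R^{(u)},\dots,R^{(t-1)}$. We have shown that
\[
 \sum_{u<t\le v}F_t\ge9M,\qquad\text{and clearly}\qquad F_t\le k_t\le M .
\]
Call such a round \emph{cheap} if $\|D_t\|^2<\rho^{-1/2}dF_t$. Since $\rho^{-1/2}\le\kappa$, Lemma~\ref{lem:cancel}(1) shows that cheap rounds are large. By Lemma~\ref{lem:cancel}(3), the cheap rounds with $F_t<\rho^{-11}M$ contribute at most $M$ to $\sum F_t$.

There are at most seven other cheap rounds. Indeed, suppose that $t_1<\dots<t_8$ are such rounds. An atom counted by $F_{t_j}$ lies in $R^{(t_j)}\triangle R^{(t_j-1)}$ and in none of the earlier symmetric differences. Hence $f_j\ge F_{t_j}\ge\rho^{-11}M$ and $\|D_{t_j}\|^2<\rho^{-1/2}df_j$ for all $j$. All directions at times in $[u,v]$ are within $L/3$ of $z^{(u)}$, so their net points are within $2L/3+2\le L$ of each other. This contradicts Lemma~\ref{lem:cancel}(2) with $J=8$.

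The cheap rounds thus contribute at most $8M$ to $\sum F_t$. The remaining rounds contribute at least $M$, and each of them has $\|D_t\|^2\ge\rho^{-1/2}dF_t$.
\end{proof}

\subsection{Conclusion of the proof}

Suppose that $\tau<\infty$. Let $u_0=0$, and let $u_{m+1}$ be the first time after $u_m$ at which the distance from $z^{(u_m)}$ is at least $L/4$. Let $N$ be the largest index with $u_N<\tau$. By~\eqref{eq:step},
\[
 \rho<\dist(z^{(\tau)},x)\le(N+1)L/3,
\]
so $N\ge\rho/L$. Lemma~\ref{lem:cost} and~\eqref{eq:budget} now give
\[
 \frac{\sqrt\rho}{L}\,Md\le\sum_{1\le t<\tau}\|D_t\|^2\le CLMd .
\]
Since $L=\log\rho$ and $C$ does not depend on $\rho$, this is impossible for large $\rho$. Hence $\tau=\infty$ w.h.p.

Part (1) of the theorem is now the second inequality in~\eqref{eq:step}. For part (2), Lemma~\ref{lem:cancel} and~\eqref{eq:budget} show that the small rounds contain at most $CLM/\kappa$ realignments, and the large rounds at most $\rho^{11}M$. As $\rho$ depends only on $\Lambda$ and $\eps$, the proof is complete.\qed

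\section{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}

The model and Assumption~\ref{ass}(3) depend only on the orbit of $\theta$. We may therefore assume that $\theta^\star=\theta$ and $y_i=\theta+n_i$. Note that $(1+\eps)b\le\|\theta\|=o(\log K)$, so $\nu=o(\|\theta\|)$.

\paragraph{Good observations.}
Call the $i$-th observation \emph{good} if, for both $v=x$ and $v=\theta/\|\theta\|$,
\[
 \ip{n_i}{v}\ge-\frac{\eps b}8,\qquad
 \max_g\ip{\T_gn_i}{v}\le b+\frac{\eps b}8,\qquad
 \max_{g:\ip{\T_g\theta}{v}>1}\ip{\T_gn_i}{v}\le\frac{\eps b}8 .
\]
By~\eqref{eq:few} and Gaussian tail bounds, this fails with probability at most $K^{-2\beta}$, for some $\beta=\beta(\eps)>0$. So w.h.p.\ at most $MK^{-\beta}$ observations are not good.

Consider a good observation and $g\ne\id$. If $\ip{\T_g\theta}{v}\le1$, then $\ip{y_i-\T_gy_i}{v}\ge\ip\theta v-1-(1+\eps/4)b$. Otherwise, $\ip{y_i-\T_gy_i}{v}\ge\ip{\theta-\T_g\theta}{v}-\eps b/4$. With~\eqref{eq:sep}, both cases give
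\begin{equation}\label{eq:margin}
 \ip{y_i-\T_gy_i}{x}>0,\qquad\ip{y_i-\T_gy_i}{\theta}\ge\eps\|\theta\|^2/4 .
\end{equation}
Moreover, Lemma~\ref{lem:crude} gives, for all $S$ and $R$,
\begin{equation}\label{eq:crude2}
 \Big\|\sum_{i\in S}(\T_{R_i}y_i-y_i)\Big\|\le C\big(\sqrt{|S|d}+|S|\,\|\theta\|\big).
\end{equation}

\paragraph{Induction.}
Suppose that $\|x^{(t)}-\theta\|\le2\nu$, and let $S$ be the set of good observations with $R_i^{(t)}\ne\id$. By~\eqref{eq:margin}, the optimality of $R^{(t)}$, and~\eqref{eq:crude2},
\[
 \frac{\eps|S|\,\|\theta\|^2}4\le\Big\langle\sum_{i\in S}(\T_{R_i^{(t)}}y_i-y_i),\,x^{(t)}-\theta\Big\rangle\le C\nu\big(\sqrt{|S|d}+|S|\,\|\theta\|\big).
\]
Since $\nu=o(\|\theta\|)$, this yields $|S|\le CM(\nu/\|\theta\|)^4$. The fraction of indices with $R_i^{(t)}\ne\id$ is thus at most
\[
 \delta=C(\nu/\|\theta\|)^4+K^{-\beta}.
\]
For $t=0$, the same conclusion follows directly from the first inequality in~\eqref{eq:margin}.

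Whenever this conclusion holds, \eqref{eq:crude2} gives
\[
 \Big\|x^{(t+1)}-\theta-\frac1M\sum_in_i\Big\|\le C\big(\nu\sqrt\delta+\delta\|\theta\|\big)=o(\nu).
\]
W.h.p., $\|M^{-1}\sum_in_i\|=(1+o(1))\nu$. Hence $\|x^{(t+1)}-\theta\|=(1+o(1))\nu\le2\nu$, with an error bound that does not depend on $t$. The theorem follows by induction.\qed

\section{Proofs for smooth templates}\label{app:smooth}

\subsection{Proof of Proposition~\ref{prop:smooth}}

For $v\in\R^d$, let
\[
 w_M(v)=\frac1M\sum_i\max_g\ip{\T_gn_i}{v}=\max_R\ip{\bar y(R)}{v},\qquad w(v)=\E w_M(v).
\]
For a unit vector $v$, the quantity $w_M(v)$ is an $M^{-1/2}$-Lipschitz function of the noise. By Gaussian concentration and $w(-x)=w(x)$, w.h.p.
\[
 \sup_{t\ge1}|\ip{x^{(t)}}{x}|\le\max\{w_M(x),w_M(-x)\}\le w(x)+1 .
\]
By~\eqref{eq:mono}, it remains to show that $\|x^{(2)}\|\ge\sqrt b/C$.

As functions of $v$, both $w$ and $w_M$ are $Cb$-Lipschitz; for $w_M$ this holds w.h.p.\ by Lemma~\ref{lem:crude}. The unit sphere has a Euclidean $1/b$-net with at most $(3b)^d$ points. Gaussian concentration on this net and $d\le\Lambda M$ give, w.h.p.,
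\[
 \sup_{\|v\|=1}|w_M(v)-w(v)|\le C\sqrt{\log b}.
\]

For $g\ne\id$, the assignments $R^{(0)}$ and $(gR_i^{(0)})_i$ are local rules, with $k=M$ and $D=M(x^{(1)}-\T_gx^{(1)})$. By Proposition~\ref{prop:small}(1) and a union bound, w.h.p.\ $\|x^{(1)}-\T_gx^{(1)}\|^2\ge\kappa\nu^2$ for all $g\ne\id$. The $K$ points of the orbit of $x^{(1)}$ are thus at mutual distance at least $1/C$. Sudakov's inequality~\cite[Chapter~7]{vershynin} bounds the Gaussian width of $K$ points from below by an absolute constant times $\sqrt{\log K}$ times their minimal distance. It gives $w(x^{(1)})\ge b/C$. Therefore
\[
 \|x^{(2)}\|\ge\ip{x^{(2)}}{z^{(1)}}=w_M(z^{(1)})\ge\frac b{C\|x^{(1)}\|}-C\sqrt{\log b}.
\]
This proves the required bound if $\|x^{(1)}\|\le\sqrt b$. Otherwise, it follows from $\|x^{(2)}\|\ge\|x^{(1)}\|$.\qed

\subsection{Proof of Corollary~\ref{cor:power}}

Here constants may depend on $\gamma$. The autocorrelation is $\varrho(\ell)=\sum_k|\mathsf X[k]|^2\cos(2\pi k\ell/d)$.

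Let $\gamma<1$. Then $|\mathsf X[k]|^2\asymp d^{\gamma-1}|k|^{-\gamma}$, and in particular $|\mathsf X[k]|^2\ge1/(Cd)$, for all $k\ne0$. For $\ell\ne0$ this gives
\[
 1\pm\varrho(\ell)\ge\frac1{Cd}\sum_{k\ne0}\big(1\pm\cos(2\pi k\ell/d)\big)\ge\frac{d-2}{Cd},
\]
so $|\varrho(\ell)|$ is bounded away from one. Next, bound the terms with $|k|\le d/|\ell|$ by their moduli, and treat the others by summation by parts. Since the partial sums of the cosines are $O(d/|\ell|)$, we obtain $|\varrho(\ell)|\le C|\ell|^{\gamma-1}$. The set in Assumption~\ref{ass}(2) thus has one element for $\mu$ near $1$, and at most $C\mu^{-1/(1-\gamma)}$ elements in general. The assumption holds for a large $\Lambda$, and Theorem~\ref{thm:main} applies.

Let $\gamma>1$, and put $a=\min\{1,(\gamma-1)/2\}$. Then
\[
 \|x-\T_\ell x\|^2\le C\sum_{k\ge1}k^{-\gamma}\min\{1,(k|\ell|/d)^2\}\le C(|\ell|/d)^a .
\]
So the orbit of $x$ is covered by $Cu^{-2/a}$ balls of radius $u$, for each $u\in(0,2]$. Dudley's entropy bound~\cite[Chapter~8]{vershynin} gives
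\[
 w(x)\le C\int_0^2\sqrt{\log(Cu^{-2/a})}\,du\le C,
\]
and Proposition~\ref{prop:smooth} applies.\qed

\end{document}
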